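\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}

\title{Two Trials Can Be Exponentially Better than One:\\ Burn-in of Multiple-Try Metropolis on Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiple-Try Metropolis (MTM) method draws several trials per iteration where Metropolis-Hastings draws one. Yang and Liu conjectured that independent trials never repay their cost, and later spectral gap bounds appeared to confirm this. We show that in total variation the conjecture fails by an exponential factor, even for log-concave targets. We give an isotropic proposal and weights with which two independent trials sample every log-concave density with a Lipschitz logarithm, from any start at distance $L$, in time polynomial in the dimension $d$, a condition number and $\log L$. On one explicit such target, Metropolis-Hastings needs $\min\{L,e^{cd}\}$ steps with every isotropic random-walk proposal. No other reversible single-trial rule based on the step length and the density ratio avoids this bound over the class. For the classical weights we obtain an exponential separation on finite spaces.
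\end{abstract}

\section{Introduction}

\subsection{Metropolis-Hastings and its multiple-try extension}
The Metropolis-Hastings (MH) algorithm \citep{metropolis,hastings} samples a target $\pi\propto e^{-U}$ by proposing one state at a time and accepting or rejecting it. The Multiple-Try Metropolis (MTM) algorithm of \citet{llw} proposes $k$ states, selects one by means of a weight function, and corrects for the selection in the acceptance step. An iteration costs at least $k$ evaluations of the target. Its natural competitor is therefore the $k$-fold thinned MH chain, which spends those evaluations on $k$ consecutive steps.

\subsection{Comparison with thinning}
\citet{yangliu} computed the maximal total variation distance of MTM exactly when the proposal does not depend on the current state. They proved that thinning is then always at least as good, and conjectured that the same holds for independent trials from a general proposal.

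Subsequent work has pointed the same way. \citet{pozza} showed that a reversible $k$-proposal kernel is dominated off the diagonal by $k$ times an MH kernel, so its spectral gap is at most $k$ times larger. They concluded that serial implementations gain nothing from multiple proposals. \citet{caprio} obtained a related comparison, and \citet{bertholom} found exact rates for further independence samplers. The known benefits of MTM, such as those from locally balanced weights \citep{chang,gagnon}, are gains per iteration, to be realized by parallel computing.

\subsection{Burn-in}
A spectral gap does not determine the time needed to forget a remote starting point $x$. It gives a bound proportional to $U(x)-\min U$, which grows at least linearly with the distance to the mode when $\pi$ is log-concave. Logarithmic dependence is known for random-walk MH under strong log-concavity \citep{alpw}. That assumption excludes exponential tails, which arise in logistic and quantile regression with Laplace priors. One can instead optimize $U$ first, or anneal \citep{lv06}, but such procedures say nothing about the relative merits of the two Markov chains.

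It is also known that comparable chains need not have comparable mixing times. On specially built graphs with $n$ vertices, a bounded change of edge weights can change the mixing time by a factor of order $\log n$ \citep{dingperes,hermonperes}. We know of no earlier result in which MTM with independent trials beats thinning by an unbounded factor.

\subsection{Ridges and reluctant descent}
Three ideas from other fields enter our argument. Random search that accepts every improvement is known to stall on sharp ridges \citep{oyman,glasmachers}. ``Reluctant'' dynamics, which prefers small improvements, has been studied for spin glasses \citep{bussolari}. Finally, pairing the two ends of a chord of a convex set underlies shake-and-bake sampling and stochastic billiards \citep{boender,dieker}.

Here we use these ideas to disprove the conjecture. We construct a reluctant instance of the standard MTM algorithm and prove that, with two trials, its burn-in is polylogarithmic in the initial distance on \emph{every} log-concave target with Lipschitz $U$ (Theorem~\ref{thm:upper}). No smoothness is needed. In contrast, the burn-in of MH can be linear in the distance, up to a time exponential in the dimension, however the step lengths are distributed. Changing the acceptance rule of a single-trial sampler does not remove this obstacle (Theorem~\ref{thm:lower}). The polynomial in our upper bound has a large degree, so the result is a separation of complexities and not a tuning recommendation.

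Section~\ref{sec:kernel} defines the sampler and analyzes its transitions. Section~\ref{sec:compare} bounds its burn-in and compares it with single-trial samplers. Section~\ref{sec:variants} treats the classical weights and the geometric rate, and Section~\ref{sec:end} concludes. The longer proofs are in the Appendix.

\section{Transition Analysis of Reluctant Multiple-Try Metropolis}\label{sec:kernel}

\subsection{Notations}
We write $\|\cdot\|_{TV}$ for the total variation distance, with values in $[0,1]$, and $|E|$ for the Lebesgue measure of a set $E$. A move from $x$ to $y\ne x$ in $\R^d$ has length, energy change and slope
\[
\ell=|y-x|,\qquad \Delta=U(y)-U(x),\qquad s=\Delta/\ell .
\]
One integer $N$ measures the size of a sampling problem.

\begin{definition}
The class $\cT_N$ consists of the densities $\pi\propto e^{-U}$ on $\R^d$, $2\le d\le N$, for which $U$ is convex with a minimizer $\mu$ and, for some $b\in[e^{-N},e^N]$,
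\[
U\text{ is $b$-Lipschitz},\qquad U(x)\ge U(\mu)+1\ \text{ whenever }|x-\mu|\ge N/b .
\]
\end{definition}

Thus $N$ bounds the dimension, $|\log b|$, and the condition number, by which we mean $b$ times the radius of $\{U\le U(\mu)+1\}$ about $\mu$. In any dimension $d\ge2$, every log-concave density with a Lipschitz logarithm lies in $\cT_N$ for all large $N$. For example, logistic regression with $n$ covariate vectors $a_i$ and prior $e^{-\|x\|_1}$ has $b=\sqrt d+\sum_i|a_i|$ and condition number at most $2(n+1)b$.

The number of trials $k\ge2$ is fixed. The positive constants $C,c$ depend at most on $k$ and may change from line to line, and $N$ is large in terms of $k$.

\subsection{Description of the algorithms}
Let $p(x,y)$ be a symmetric proposal, and let $w$ be a positive weight with $\pi(x)w(y\mid x)=\pi(y)w(x\mid y)$. These are the weights of \citet{llw} for a symmetric proposal.

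\begin{algorithm}[h]
\caption{One MTM iteration from the state $x$.}\label{alg}
\begin{algorithmic}[1]
\State Draw independent trials $y_1,\dots,y_k\sim p(x,\cdot)$.
\State Let $y$ equal $y_j$ with probability proportional to $w(y_j\mid x)$.
\State Draw independent balancing trials $x_1,\dots,x_{k-1}\sim p(y,\cdot)$ and put $x_k=x$.
\State Move to $y$ with probability $\min\{1,\sum_jw(y_j\mid x)/\sum_jw(x_j\mid y)\}$.
\end{algorithmic}
\end{algorithm}

The \emph{reluctant} sampler R-MTM is Algorithm~\ref{alg} with the following choices. Put $\eps=N^{-15}$. A trial is $x+\ell\theta$, where $\theta$ is uniform on the unit sphere and independent of $\ell$. With probability $\eps$ the trial is \emph{ordinary}, and $\log\ell$ is uniform on $[-4N,4N]$. Otherwise it is a \emph{reference} trial, and $\log\ell$ is uniform on $[6N,7N]$. The \emph{steepness} and the weight of a move are
\[
\sigma(x,y)=\begin{cases}0,&|\Delta|\le\eps^2,\\ |s|,&|\Delta|>\eps^2,\ \ell\le e^{4N},\\ \eps|s|,&|\Delta|>\eps^2,\ \ell>e^{4N},\end{cases}
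\qquad
w(y\mid x)=\min\{1,e^{-\Delta}\}\exp\{-e^{12N}\sigma(x,y)\}.
\]
Since $\sigma$ is symmetric, the weight is admissible. The sampler uses only $N$, step lengths and density ratios. It is not told $b$, $\mu$ or any gradient.

In effect, an ordinary trial survives only if its slope is about $\eps$ times that of a reference trial, or less. Steep improvements would pull the chain onto a ridge, where only short steps succeed. Refusing them keeps it away from ridges.

In the analysis of R-MTM we apply the map $x\mapsto b(x-\mu)$ and subtract $U(\mu)$. Then $U$ is $1$-Lipschitz, $U(0)=0$, and convexity gives
\begin{equation}\label{eq:growth}
0\le U(x)\le|x|\le N\max\{1,U(x)\}.
\end{equation}
The weight becomes $\min\{1,e^{-\Delta}\}e^{-M\sigma}$ with $M\ge e^{11N}$, where $\sigma$ now uses the rescaled slope. Reference lengths lie in $[e^{5N},e^{8N}]$. An ordinary trial from $x$ has law
\[
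Q_x(\mathrm dy)=q(x,y)\dd y,\qquad q(x,y)=(8N\omega_d\,\ell^{d})^{-1},
\]
on a range of lengths that contains $[e^{-3N},e^{3N}]$ and is contained in $[e^{-5N},e^{5N}]$. Here $\omega_d$ is the area of the unit sphere. In particular $p\le e^{5N^2}/\omega_d$.

\subsection{Decomposition of the transition distribution}

\begin{theorem}\label{thm:kernel}
Algorithm~\ref{alg} has transition distribution $A(x,\mathrm dy)=R(x)\delta_x(\mathrm dy)+a(x,y)\dd y$, where $R$ is the rejection probability and
\[
a(x,y)=p(x,y)\min\{1,e^{-\Delta}\}\,m(x,y)
\]
for a symmetric function $0\le m\le k$. For R-MTM we have $m\ge1$ whenever $\sigma=0$. Moreover, with $\zeta=e^{-N}$, there is a nonincreasing function $H:\R\to[0,k]$, equal to $k$ on $(-\infty,\eps/N)$, such that for $|x|,|y|\le e^{3N}$,
\begin{equation}\label{eq:H}
H(\sigma+\zeta)-C\eps\le m(x,y)\le H(\sigma-\zeta)+C\eps,
\qquad m(x,y)\le C\eps^2\ \text{ if }\sigma\ge2\eps .
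\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=\max\{w(y\mid x),w(x\mid y)\}$, so that $w(y\mid x)=\lambda\min\{1,e^{-\Delta}\}$. Call the $k-1$ other trials from $x$ and the $k-1$ balancing trials from $y$ the \emph{rivals}, and let $\Sigma_x,\Sigma_y$ be the total weights of these two groups. Multiplying the selection and acceptance probabilities gives the decomposition with
\[
m=k\,\E Z,\qquad Z=\frac{\lambda}{\max\{w(y\mid x)+\Sigma_x,\ w(x\mid y)+\Sigma_y\}}\le1 .
\]
For R-MTM, $\lambda=e^{-M\sigma}$ and all weights are at most one. Hence $Z\ge1/k$ if $\sigma=0$.

For a reference increment $\xi$, put $\Xi=\eps U(\xi)/|\xi|$, which lies in $[\eps/N,\eps]$ by \eqref{eq:growth}. From any point of norm at most $e^{3N}$, this increment changes $U$ by an amount within $2e^{3N}$ of $U(\xi)$. Its steepness is therefore within $\zeta/2$ of $\Xi$. Define $H(t)=k\,\mathbb P(\Xi>t)^{2k-2}$.

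If all rivals are reference trials with $\Xi>\sigma+\zeta$, each has weight at most $\lambda e^{-M\zeta/2}$, so $Z\ge1-\zeta$. If some rival is a reference trial with $\Xi\le\sigma-\zeta$, its weight is at least $\lambda\exp(M\zeta/2-e^{8N})$, so $Z\le\zeta$. All rivals are reference trials with probability at least $1-2k\eps$, which gives the first part of \eqref{eq:H}. When $\sigma\ge2\eps$, one reference rival suffices for $Z\le\zeta$. The probability that there is none is $\eps^{2k-2}\le\eps^2$.
\end{proof}

The symmetry of $m$ makes $A$ reversible with respect to $\pi$. Moves with $\ell\le\eps^2$ have $\sigma=0$, and $Q_x(\ell\le\eps^2)\ge1/4$. Consequently
\begin{equation}\label{eq:move}
1-R(x)\ge\eps/8\qquad\text{for all }x .
\end{equation}

\subsection{Escape from a large ball}
Fix $x_0$ with $4\le U(x_0)\le e^{5N/2}$, and let $B$ be the open ball with center $x_0$ and radius $U(x_0)/4$. We show that R-MTM leaves $B$ in polynomial time, although the radius may be exponentially large. For this purpose we replace $\pi$ by Lebesgue measure, which the chain almost preserves.

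On $B$ we have $\frac34U(x_0)\le U\le\frac54U(x_0)$. If $x\in B$ and $|s|\le1/(2N)$, then \eqref{eq:growth} gives $\ell\le|x|+|y|\le2NU(x)+\ell/2$. Therefore
\begin{equation}\label{eq:range}
\max\{\ell,|x|,|y|\}\le5NU(x)\le e^{3N}\qquad\text{if }x\in B\text{ and }|s|\le1/(2N).
\end{equation}
Three lemmas, proved in the Appendix, supply the geometry. The first says that nearly level trials are rare.

\begin{lemma}[Thin shells]\label{lem:shell}
If $U(x)\ge1$, then $Q_x(|s|\le t)\le CN^3t$ for all $t>0$.
\end{lemma}

Put $t_0=\eps/(2N)$ and
\[
a_0(x,y)=\tfrac14\eps\,q(x,y)\big[\one\{-t_0\le s\le0\}+t_0\one\{\ell\le\eps^2\}\big].
\]
For $x\in B$, Theorem~\ref{thm:kernel} and \eqref{eq:range} give $m\ge1$ wherever $a_0>0$. With Lemma~\ref{lem:shell}, this yields
\begin{equation}\label{eq:a0}
a_0(x,y)\le a(x,y),\qquad\int a_0(x,y)\dd y\le C\eps t_0N^3\qquad(x\in B).
\end{equation}
The second lemma says that these moves lead out of every subset of $B$, whatever its size and shape.

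\begin{lemma}[Expansion]\label{lem:expand}
For every measurable $E\subset B$,
\[
\int_E\int_{E^c}a_0(x,y)\dd y\dd x\ge c\,\eps t_0N^{-5/2}|E| .
\]
\end{lemma}

The third says that the chain hardly compresses volume. This is the step that requires reluctance.

\begin{lemma}[Small compression]\label{lem:volume}
For every $x\in B$,
\[
\int_Ba(y,x)\dd y\le\int_{\R^d}a(x,y)\dd y+CN^5\eps^3 .
\]
\end{lemma}

\begin{proposition}\label{prop:exit}
Started at $x_0$, R-MTM leaves $B$ within $T=\eps^{-3}$ iterations with probability at least $3/4$.
\end{proposition}

\begin{proof}
Let $A_B$ be the transition operator of the chain killed on leaving $B$. It is bounded on $L^2(B,\mathrm dx)$ because $a\le kp$. Extend $f\in L^2(B,\mathrm dx)$ by zero and put
\[
\mathcal D=\int_B\int_{\R^d}a(x,y)(f(x)-f(y))^2\dd y\dd x .
\]
Expanding the square and using Lemma~\ref{lem:volume},
\[
\mathcal D\le2\langle f,(I-A_B)f\rangle+CN^5\eps^3\|f\|^2 .
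\]
Now apply Lemma~\ref{lem:expand} to the sets $\{f^2>t\}$ and integrate over $t>0$. By \eqref{eq:a0} and the Cauchy-Schwarz inequality,
\begin{align*}
c\,\eps t_0N^{-5/2}\|f\|^2&\le\int_B\int a_0(x,y)\,(f(x)^2-f(y)^2)_+\dd y\dd x\\
&\le2\int_B\int a_0(x,y)\,|f(x)|\,|f(x)-f(y)|\dd y\dd x
\le C(\eps t_0N^3)^{1/2}\|f\|\,\mathcal D^{1/2}.
\end{align*}
So $\mathcal D\ge c\eps^2N^{-9}\|f\|^2$, whereas $N^5\eps^3=\eps^2N^{-10}$. It follows that $\langle f,(I-A_B)f\rangle\ge\gamma\|f\|^2$ with $\gamma=c\eps^2N^{-9}$, and hence $\|e^{-t(I-A_B)}\|\le e^{-\gamma t}$.

The survival probabilities $A_B^j1$ decrease in $j$, and a Poisson variable with mean $n/2$ is at most $n$ with probability at least $1/2$. Thus
\[
\int_BA_B^n1\dd x\le2\langle1,e^{-(n/2)(I-A_B)}1\rangle\le2|B|e^{-\gamma n/2}.
\]
By \eqref{eq:move}, the position after the first move has density at most $8ke^{5N^2}/(\eps\omega_d)$, and it is independent of the time of that move. Also $|B|\le\omega_de^{3N^2}$. The probability of staying in $B$ for $T$ iterations is therefore at most $(1-\eps/8)^{\lfloor T/2\rfloor}+e^{9N^2-\gamma T/4}$. This is below $1/4$, since $\gamma T=cN^6$.
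\end{proof}

\section{Burn-in and Algorithmic Comparison}\label{sec:compare}

\subsection{Convergence in total variation}

\begin{theorem}\label{thm:upper}
Fix $k\ge2$ and let $N\ge N_0(k)$. For every $\pi\in\cT_N$, the R-MTM sampler with $k$ independent trials satisfies
\[
\sup_{|x-\mu|\le e^N}\|A^n(x,\cdot)-\pi\|_{TV}\le e^{-N}\qquad\text{for all }n\ge N^{300}.
\]
\end{theorem}

We use two standard facts. First, for a log-concave probability density $\pi$ and a measurable partition $S_1,S_2,S_3$ of $\R^d$,
\begin{equation}\label{eq:iso}
\pi(S_3)\ge\frac{c\,\operatorname{dist}(S_1,S_2)}{\E_\pi|X|}\min\{\pi(S_1),\pi(S_2)\}
\end{equation}
with an absolute constant $c$ \citep{kls,bobkov}. Second, if a $\pi$-reversible kernel $P$ satisfies $\int_SP(x,S^c)\pi(\mathrm dx)\ge\Phi\,\pi(S)$ whenever $\pi(S)\le1/2$, then its spectral gap is at least $\Phi^2/8$ \citep{lawler}.

\begin{proof}
After rescaling, the starting point has $U(X_0)\le e^{2N}$.

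\medskip\noindent\textbf{Descent.}
Start the chain at $x_0$ with $\eps^{-10}\le U(x_0)\le e^{5N/2}$, and put $\Delta_i=U(X_i)-U(X_{i-1})$. By Proposition~\ref{prop:exit}, with probability at least $3/4$ one of the first $T$ iterations moves a distance at least $U(x_0)/(4T)$ from a point of $B$. A trial from a point of $B$ with $|s|\le\eps^3$ must be ordinary, by \eqref{eq:range}. By Lemma~\ref{lem:shell}, the probability that such a trial occurs in these iterations is at most $Tk\eps\cdot CN^3\eps^3\le1/4$. Hence
\[
\E\sum_{i\le T}|\Delta_i|\ge\eps^6U(x_0)/8 .
\]
Since $m\le k$, we also have $\E(\Delta_i)_+\le k\sup_{t>0}te^{-t}\le k/2$. Writing $\Delta_i=2(\Delta_i)_+-|\Delta_i|$ gives
\[
\E U(X_T)\le(1-\eps^6/8)U(x_0)+kT\le(1-\eps^6/16)U(x_0).
\]

Return to the original starting point. By iteration, the probability that $U(X_{jT})\in[\eps^{-10},e^{5N/2}]$ for all $j\le\eps^{-7}$ is at most $e^{2N-1/(16\eps)}\le e^{-2N}$. To exceed $e^{5N/2}$ within $\eps^{-10}$ iterations, the chain needs a move with $\Delta_i>2N$. This has probability at most $k\eps^{-10}e^{-2N}$. So it visits $\{U\le\eps^{-10}\}$ by time $\eps^{-10}$, except with probability at most $e^{-N}/2$.

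\medskip\noindent\textbf{Equilibration.}
Suppose $|x-x'|\le\eps^3$. For $\eps^2/4\le|y-x|\le\eps^2/2$, both $a(x,y)$ and $a(x',y)$ are at least $\eps q(x,y)/2$. Therefore $\|A(x,\cdot)-A(x',\cdot)\|_{TV}\le1-\eta$ with $\eta=c\eps/N$, and the same bound holds for $A^2$.

Given $S$ with $\pi(S)\le1/2$, let
\[
S_1=\{x\in S:A^2(x,S^c)<\eta/2\},\qquad S_2=\{x\in S^c:A^2(x,S)<\eta/2\},
\]
and let $S_3$ be the rest of the space. The sets $S_1$ and $S_2$ are at distance at least $\eps^3$. Convexity and integration by parts give $\E_\pi U\le\E_\pi[X\cdot\nabla U(X)]=d$, so $\E_\pi|X|\le2N^2$. If $S_1$ or $S_2$ has mass less than $\pi(S)/2$, then $\pi(S_3)\ge\pi(S)/2$. Otherwise \eqref{eq:iso} gives $\pi(S_3)\ge c\eps^3N^{-2}\pi(S)$. In both cases, by reversibility,
\[
\int_SA^2(x,S^c)\pi(\mathrm dx)\ge\tfrac14\eta\,\pi(S_3)\ge c\eps^4N^{-3}\pi(S).
\]
The spectral gap of $A^2$ is thus at least $2\eps^9$, and $A$ has norm at most $1-\eps^9$ on mean-zero functions in $L^2(\pi)$.

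By \eqref{eq:growth}, $\int e^{-U}\le e\,\omega_dN^d(d-1)!$. Together with $\min\{1,e^{-\Delta}\}e^{U(y)}\le e^{U(x)}$ and \eqref{eq:move}, this shows that the position after the first move from $x$ has density at most $e^{U(x)+6N^2}$ relative to $\pi$. Consequently
\begin{equation}\label{eq:local}
\|A^n(x,\cdot)-\pi\|_{TV}\le(1-\eps/8)^{\lfloor n/2\rfloor}+e^{U(x)+6N^2}(1-\eps^9)^{n/2}.
\end{equation}
For $U(x)\le\eps^{-10}$ and $n\ge\eps^{-20}/2$, this is at most $e^{-N}/2$. The strong Markov property completes the proof, since $\eps^{-20}=N^{300}$.
\end{proof}

\subsection{Comparison with single-trial samplers}

\begin{definition}\label{def:single}
A \emph{single-trial sampler} proposes $x+\ell\theta$, with $\theta$ uniform on the unit sphere and $\ell$ drawn independently from an arbitrary law $\nu$ on $(0,\infty)$. It accepts with probability $g(\ell,|\Delta|)\min\{1,e^{-\Delta}\}$, where $g$ is any measurable function with values in $[0,1]$.
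\end{definition}

This is the general form of an acceptance rule $\alpha(\ell,\Delta)$ obeying the detailed balance identity $\alpha(\ell,\Delta)=e^{-\Delta}\alpha(\ell,-\Delta)$. The sampler has the same information about its trial as R-MTM has, and it may be reluctant too. The choice $g\equiv1$ is MH, which is the best rule for the spectral gap and the asymptotic variance \citep{peskun,tierney}.

Write $x=(z,v)\in\R\times\R^{d-1}$ and consider the ridge targets
\[
\pi_\beta(z,v)\propto\exp\{-\beta(|v|+d^{-3}|z|)\},\qquad\beta\in\{4^jd^4:0\le j\le d\}.
\]
They belong to $\cT_N$ with $N=2d^3$ and $b=2\beta$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ with the following property. For $d\ge d_0$ and every single-trial sampler, there is $\beta$ in the set above such that the transition kernel $P$ for $\pi_\beta$ satisfies
\[
\|P^n((L,0),\cdot)-\pi_\beta\|_{TV}\ge1-e^{-cd}\qquad\text{for all }L\ge1\text{ and }n\le\min\{L,e^{cd}\}.
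\]
For MH, the same target $\beta=d^4$ works for every $\nu$.
\end{theorem}

The proof is in the Appendix. Take $k=2$, $\beta=d^4$ and $L=e^d$. By Theorem~\ref{thm:upper}, R-MTM is within $e^{-d}$ of this log-concave target after polynomially many iterations, each with three new evaluations of the target. By Theorem~\ref{thm:lower}, MH is still at distance nearly one after exponentially many. This is so whether MH uses the same proposal or the best isotropic proposal for that target and starting point. The conjecture is therefore false.

\begin{remark}[Sharpness]
The proof of \eqref{eq:local} also applies when $m\equiv1$. So MH with the proposal of R-MTM mixes within $N^C\{1+U(x)-U(\mu)\}$ iterations on all of $\cT_N$. The linear dependence on $L$ in Theorem~\ref{thm:lower} is thus of the right order, and an exponential separation on this class requires an exponentially remote start.
\end{remark}

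\begin{remark}[The role of the second trial]
Since $m\le k$, our results agree with the kernel bound of \citet{pozza}. Slowed down by the factor $k$, any MTM chain is an MH chain that refuses some additional moves. The gain comes from refusing the right ones. One trial cannot tell whether its slope is steep relative to an unknown scale $b$, whereas two trials can be compared. This is why $\beta$ is chosen after $g$ in Theorem~\ref{thm:lower}. We make no claim against a rule $g\not\equiv1$ tailored to a known $\beta$, or against samplers with memory.
\end{remark}

\section{Variants with Other Weights}\label{sec:variants}

\subsection{Classical weights}
The conjecture also fails for the classical weight $w(y\mid x)=\pi(y)$ if we allow general targets. On a finite space, let $D_P(n)=\max_x\|P^n(x,\cdot)-\pi\|_{TV}$ be the maximal total variation distance, the criterion of \citet{yangliu}. The construction below lets a small bias decide between a short route and a long one. This device appears in \citet{dingperes} and, for evolutionary algorithms, in \citet{jansen}.

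\begin{theorem}\label{thm:classical}
Let $A$ be the kernel of Algorithm~\ref{alg} on a finite space, and let $P$ be the MH kernel with the same proposal and target.
\begin{enumerate}
\item[(a)] For every large integer $J$ there are a target and a symmetric proposal such that, with $k=2$ and $w(y\mid x)=\pi(y)$,
\[
D_A(500J)\le1/4,\qquad D_P(\lfloor e^{J/25}\rfloor)\ge3/4 .
\]
\item[(b)] For any $k$ and any weights, $D_A(n)\le1/4$ implies $D_{\tilde P}(3n(k+1)^n)\le1/4$, where $\tilde P=(I+kP)/(k+1)$.
\end{enumerate}
\end{theorem}

By (b), once periodicity of MH is removed, the separation can be no more than exponential.

\begin{proof}
(a) The states are $o=(0,1)$ and the pairs $(j,t)$ with level $1\le j\le J$ and $t\in2^{-j}\mathbb Z\cap[0,1]$. From each $(j,t)\ne o$ draw a \emph{coarse} arrow to $(j-1,\min\{1,t^+\})$, where $t^+$ is the least multiple of $2^{1-j}$ exceeding $t$. If $j<J$ and $t<1$, also draw a \emph{fine} arrow to $(j+1,t+2^{-j-1})$.

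Propose along each coarse arrow, in either direction, with probability $0.18$, and along each fine arrow with probability $0.2$. Otherwise propose the current state. A state with $t<1$ meets at most three coarse and two fine arrows. A state with $t=1$ meets at most four coarse arrows and no fine one. So the proposal is well defined and symmetric.

Let $\pi(j,t)\propto\exp\{\beta(t-j2^{-J-1})\}$. Every arrow increases $\pi$, and the coarse arrow from a state increases it more than the fine one. As $\beta\to\infty$, $\pi$ tends to $\delta_o$ and both kernels tend to chains that only follow arrows. By continuity, it suffices to prove strict versions of the two bounds in this limit.

The limiting MTM chain selects the coarse arrow with probability $1-0.82^2=0.3276$. It selects the fine arrow, if there is one, with probability $0.82^2-0.62^2=0.288$. It accepts exactly when the balancing trial does not follow an arrow out of the selected state. This has probability $0.62$ if that state has two outgoing arrows, and more otherwise. So a coarse move has probability greater than $0.2$. A fine move has probability less than $0.18$, except from level $J-1$, where it has probability less than $0.36$. Outside $o$, the function $\min\{j,J-\frac12\}$ therefore has drift at most $-0.02$. The mean hitting time of $o$ is at most $50J$, and $D_A(500J)\le0.1$.

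Start the limiting MH chain at $(J,0)$. Until $t=1$, its level is a birth-and-death chain on $\{0,\dots,J\}$ with probabilities $0.2$ upward and $0.18$ downward. By reversibility, that chain is at or below $J/2$ at any given time with probability at most $10\cdot0.9^{J/2}$. Above $J/2$, each move increases $t$ by at most $2^{1-J/2}$. Since $0.9^{1/2}<e^{-1/25}$, the probability of reaching $o$ by time $e^{J/25}$ tends to zero.

(b) Theorem~\ref{thm:kernel} gives $A\le(k+1)\tilde P$ entrywise. Any two rows of $A^n$ share mass at least $1/2$, so any two rows of $\tilde P^n$ share mass at least $(k+1)^{-n}/2$. After $3(k+1)^n$ blocks of length $n$, the distance is at most $e^{-3/2}<1/4$.
\end{proof}

\subsection{The geometric rate}
For independence samplers, \citet{yangliu} proved that the rate of MTM is at least the $k$th power of the rate of MH. This exact inequality does not extend to general proposals and weights either.

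\begin{example}
Let $\pi$ be uniform on two states, and propose the other state with probability $1/4$. Two MH steps have rate $1/4$. Take $k=2$, give weight $1$ to a trial at the other state, and let the weight of a trial at the current state tend to zero. The formula for $m$ gives $A(x,y)\to\frac14(1+\frac9{16})=\frac{25}{64}$ for $y\ne x$. The rate of MTM thus tends to $7/32<1/4$.
\end{example}

\section{Concluding Remarks}\label{sec:end}
Independent multiple trials can repay their cost many times over. On log-concave targets with Lipschitz $U$, two trials make the burn-in polylogarithmic in the initial distance, and no single-trial sampler in the sense of Definition~\ref{def:single} does so throughout the class. Spectral gaps do not detect this, because the gain comes from rejecting moves.

We have not optimized the exponent $300$, and R-MTM spends most of its trials on reference points. Finding a practical reluctant weight remains open. Our proofs also leave open whether the classical weights can beat thinning exponentially on a log-concave target.

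\appendix
\section{Detailed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
We may assume $t\le1/(8N^3)$. We integrate along rays from the origin. Fix a unit vector $\theta$, let $r_0$ satisfy $U(r_0\theta)=U(x)$, and put $\ell_0=|r_0\theta-x|$. By \eqref{eq:growth}, $|x|\le NU(x)\le Nr_0$, so $\ell_0\le2Nr_0$. Also $U(r_0\theta)/r_0\ge1/N$. Convexity then gives $|U(r\theta)-U(x)|\ge|r-r_0|/N$ for all $r\ge0$.

If $y=r\theta$ has $|s|\le t$, it follows that $|r-r_0|\le Nt(\ell_0+|r-r_0|)$, and so $|r-r_0|\le2Nt\ell_0$. These values of $r$ occupy a fraction at most $8N^3t$ of the interval $I_\theta=\{r:|r-r_0|\le\ell_0/(4N^2)\}$. On $I_\theta$, both $r/r_0$ and $\ell/\ell_0$ are within $1/(2N)$ of one. Since $d\le N$, the function $r^{d-1}\ell^{-d}$ varies there by at most an absolute factor. Hence
\[
\int_{\{|s|\le t\}}r^{d-1}\ell^{-d}\dd r\le CN^3t\int_{I_\theta}r^{d-1}\ell^{-d}\dd r .
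\]
If the ray contributes to $Q_x(|s|\le t)$, then $\log\ell$ is within one of its ordinary range throughout $I_\theta$. Integrating over such rays gives $Q_x(|s|\le t)\le CN^3t\,(8N+2)/(8N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
\textbf{Step 1.} For almost every $x\in B$, convexity gives $x\cdot\nabla U(x)\ge U(x)$. Thus
\[
x_0\cdot\nabla U(x)\ge U(x)-|x-x_0|\ge U(x_0)/2\ge|x_0|/(2N).
\]
The vector $V=\int_E\nabla U\dd x$ therefore satisfies $|V|\ge|E|/(2N)$.

\medskip\noindent\textbf{Step 2.} Fix a unit vector $\theta$ and $\tau\in[-t_0,0]$. Put $u(x)=U(x)-\tau\,\theta\cdot x$ and $u'=\theta\cdot\nabla U-\tau$, so that $|u'|\le2$. On each line parallel to $\theta$, the function $u$ is convex and tends to infinity at both ends. If $x$ does not minimize $u$ on its line, let $x^*$ be the other point of the line with the same value of $u$. When $u'(x)<0$, the move from $x$ to $x^*$ has direction $\theta$ and slope $\tau$.

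On each of the two strictly monotone branches, $u$ carries $|u'|$ times length to Lebesgue measure. By Fubini's theorem, $x\mapsto x^*$ preserves the measure $|u'|\dd x$, and it reverses the sign of $u'$. Pairs with both points in $E$ consequently cancel in $\int_Eu'\dd x=\theta\cdot V-\tau|E|$. With
\[
F=\{x\in E:u'(x)<0,\ x^*\notin E\},
\]
we obtain
\begin{equation}\label{eq:chords}
\int_F|u'|\dd x\ge(-\theta\cdot V)_+-t_0|E| .
\end{equation}
For uniform $\theta$, the mean of $(-\theta\cdot V)_+$ is at least $c|V|/\sqrt d$. So the right side has mean at least $cN^{-3/2}|E|$. Split $F$ into $F_1$, where $|x^*-x|<e^{-3N}$, and the remainder $F_2$.

\medskip\noindent\textbf{Step 3.} Let $Q^0_x$ be the restriction of $Q_x$ to $\ell\le\eps^2$, and put
\[
I_1=\int_EQ_x^0(E^c)\dd x=\int_{E^c}Q^0_x(E)\dd x .
\]
Take $x\in F_1$. The shell $e^{-2N}\le|y-x|\le e^{-N}$ has $Q^0_x$-mass $1/8$, and on it the density of $Q^0_{x^*}$ is at least $0.9$ times that of $Q^0_x$. So $Q^0_x(E^c)+Q^0_{x^*}(E)\ge1/10$. Integrating against the invariant measure $|u'|\dd x$ gives $\int_{F_1}|u'|\dd x\le40I_1$.

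\medskip\noindent\textbf{Step 4.} Fix $x\in E$ and $\theta$. The slope $s(\ell)=\{U(x+\ell\theta)-U(x)\}/\ell$ is locally Lipschitz, with $|s'(\ell)|\le2/\ell$. The values of $\tau$ for which $x\in F_2$ lie in the image under $s$ of
\[
\Lambda=\{\ell\ge e^{-3N}:-t_0\le s(\ell)\le0,\ x+\ell\theta\notin E\}.
\]
They therefore have measure at most $2\int_\Lambda\mathrm d\ell/\ell$. By \eqref{eq:range}, all lengths in $\Lambda$ are ordinary. The mean of this bound over $\theta$ is thus at most $16N\,Q_x(y\notin E,\,-t_0\le s\le0)$.

Let $I_2=\int_EQ_x(y\notin E,\,-t_0\le s\le0)\dd x$. Averaging \eqref{eq:chords} over $\theta$ and integrating over $\tau$ gives
\[
c\,t_0N^{-3/2}|E|\le40t_0I_1+32NI_2 .
\]
The integral in the lemma equals $\eps(t_0I_1+I_2)/4$, so the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Fix $x\in B$ and put $\psi(y)=1-e^{-|U(y)-U(x)|}$. For $y\in B$ we have $p=\eps q$, and so $a(y,x)-a(x,y)=\eps\,qm\psi\operatorname{sign}(\Delta)$. For $y\notin B$ with $\Delta<0$ we have $a(x,y)\ge\eps\,qm\psi$. It therefore suffices to prove
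\begin{equation}\label{eq:balance}
\int_{B\cap\{\Delta>0\}}qm\psi\dd y\le\int_{\{\Delta<0\}}qm\psi\dd y+CN^5\eps^2 .
\end{equation}
We discard three parts of the left side. The part with $\Delta\le\eps^2$ is at most $k\eps^2$. The part with $\Delta>\eps^2$ and $s>2\eps$ is at most $C\eps^2$, by \eqref{eq:H}. The part with $s<\eps^2$ is at most $CN^3\eps^2$, by Lemma~\ref{lem:shell}. There remains
\[
Y=\{y\in B:\Delta>\eps^2,\ \eps^2\le s\le2\eps\},\qquad Q_x(Y)\le CN^3\eps .
\]

We reflect $Y$ across the level set of $x$. Put $\delta=N^2\eps$. For $y\in Y$, let $y'$ be the point of the segment $[0,y]$ with $U(y')=U(x)-(1-\delta)\Delta$. Then $U(y')\ge1$, so the radial derivative of $U$ between $y'$ and $y$ is at least $1/N$. Hence $|y-y'|\le2N\Delta\le4N\eps\ell$. Since $\eps^2<\ell\le U(x_0)/2\le|y|$, both $|y'-x|/\ell$ and $|y'|/|y|$ are within $4N\eps$ of one, and $|y'-x|$ is an ordinary length. Moreover,
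\[
\sigma(x,y')\le\frac{(1-\delta)s}{1-4N\eps}\le s-\frac{\delta s}2\le\sigma(x,y)-2\zeta .
\]
By \eqref{eq:H} and the monotonicity of $H$, this gives $m(x,y')\ge m(x,y)-C\eps$.

The map $y\mapsto y'$ is injective and preserves rays. The radial derivative of $U$ is no larger at $y'$ than at $y$, by convexity. So the map multiplies length along a ray by at least $1-\delta$, and volume by at least $(1-\delta)(1-4N\eps)^{d-1}$. We also have $q(x,y')\ge(1+4N\eps)^{-d}q(x,y)$ and, by concavity, $\psi(y')\ge(1-\delta)\psi(y)$. Therefore
\[
\int_{\{\Delta<0\}}qm\psi\dd y\ge(1-CN^2\eps)\int_Yq(x,y)\,m(x,y')\,\psi(y)\dd y\ge\int_Yqm\psi\dd y-CN^2\eps\,Q_x(Y).
\]
This proves \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work in the original coordinates, and all constants are absolute. Put $h=d^{-3}$, $K=d^2$ and $r=|v|$. We show that the chain stays in the tube $r\le1+1/d$, where it can only take short steps. Let $r'$ be the proposed value of $r$. Let $\theta_0$ be the $z$-component of $\theta$, and $\theta_1$ its component along $v$ (along any fixed transverse direction if $v=0$). With $\alpha=(r'-r)/\ell$, we have $\alpha^2+\theta_0^2\le1$ and
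\begin{equation}\label{eq:radius}
r'^2=r^2+2r\ell\theta_1+\ell^2(1-\theta_0^2).
\end{equation}
For $r\ge1$ and $\ell\le1/2$ this reads
\begin{equation}\label{eq:theta}
\theta_1=\alpha-\rho W,\qquad W=1-\alpha^2-\theta_0^2,\qquad\rho=\ell/(2r)\le1/4 .
\end{equation}

\medskip\noindent\textbf{Step 1.} From a state with $r\le2$, call a move \emph{exceptional} if
\begin{enumerate}
\item[(i)] $\ell>1/2$; or
\item[(ii)] $\ell\le1/2$, $r<1$ and $r'>1+2h$; or
\item[(iii)] $\ell\le1/2$, $r\ge1$ and $(\alpha,\theta_0)\notin\Box:=[-\frac12,\frac12]^2$.
\end{enumerate}
With probability at least $1-e^{-cd}$ we have $|\theta_0|,|\theta_1|\le1/100$. On this event (iii) is impossible, by \eqref{eq:theta}. In case (i), \eqref{eq:radius} gives $r'^2\ge r^2+0.9\ell^2$ while $r+r'\le9\ell$, so $\Delta\ge\beta\ell(0.1-h)\ge d$. In case (ii), $\Delta\ge\beta h\ge d$. An exceptional move is therefore made with probability at most $e^{-cd}$ per iteration. We study the modified chain that rejects these moves.

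\medskip\noindent\textbf{Step 2.} Let $1\le r\le1+1/d$, $z\ge1/2$ and $\ell\le1/2$. Then $\Delta=\beta\ell t$, where $t=\alpha+h\theta_0$. The pair $(\theta_0,\theta_1)$ has density $c_d(1-\theta_0^2-\theta_1^2)^{(d-4)/2}$, with $c_d\le d$. By \eqref{eq:theta}, the density of $(\alpha,\theta_0)$ on $\Box$ is
\[
f_{r,\ell}(\alpha,\theta_0)=c_d(1+2\alpha\rho)\big[W(1+2\alpha\rho-\rho^2W)\big]^{(d-4)/2}.
\]
On $\Box$, the factors $W$, $1+2\alpha\rho$ and $1+2\alpha\rho-\rho^2W$ are at least $1/2$. This has two consequences. First,
\[
\chi:=\log\frac{f_{r,\ell}(-\alpha,-\theta_0)}{f_{r,\ell}(\alpha,\theta_0)}\qquad\text{satisfies}\qquad|\chi|\le Cd\,\ell|\alpha|\le K\ell|\alpha| .
\]
Second, the derivatives of $\log f_{r,\ell}$ in $\alpha$ and $\rho$ are bounded by $Cd$, so
\begin{equation}\label{eq:flat}
c\le f_{r,\ell}(\alpha,\theta_0)/f_{1,\ell}(0,\theta_0)\le C\qquad\text{if }|t|\le4/K .
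\end{equation}

\medskip\noindent\textbf{Step 3.} The expected relative change of $e^{Kr}$ in one modified iteration is
\[
\Gamma=\int_{\ell\le1/2}\nu(\mathrm d\ell)\iint_\Box(e^{K\ell\alpha}-1)\,g(\ell,|\Delta|)\min\{1,e^{-\Delta}\}\,f_{r,\ell}\dd\alpha\dd\theta_0 .
\]
Pair $(\alpha,\theta_0)$ with $(-\alpha,-\theta_0)$, which has the same $|\Delta|$. The inner integral becomes the integral over $\Box\cap\{t<0\}$ of $g(\ell,|\Delta|)f_{r,\ell}\,\Psi$, where
\[
\Psi=(e^{K\ell\alpha}-1)\big(1-e^{\chi-|\Delta|-K\ell\alpha}\big).
\]
Put $\phi(\ell,u)=\ell(\min\{1,u\}+\ell)\le1$.

If $-h<t<0$, then $K|\alpha|\le2/d$, and so $\Psi\le(C/d)\,\phi(\ell,|\Delta|)$.

If $t\le-h$, then $3t/2\le\alpha\le t/2$. Since $\beta\ge6K$,
\[
\Psi\le-(1-e^{-K\ell|t|/2})(1-e^{-|\Delta|/2})\le0 .
\]
In the subrange $-4/K\le t\le-1/K$ we also have $\min\{1,|\Delta|\}\ge\ell$, so $\Psi\le-c\,\phi(\ell,|\Delta|)$.

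Define
\[
G(u)=\int_{\ell\le1/2}\nu(\mathrm d\ell)\int_{-1/2}^{1/2}f_{1,\ell}(0,\theta_0)\dd\theta_0\int_0^u\phi(\ell,\ell\tau)\,g(\ell,\ell\tau)\dd\tau .
\]
This function is nondecreasing, satisfies $G(u)\le d\cdot u$, and does not depend on $\beta$ or on the state. Using \eqref{eq:flat} and the substitution $\tau=\beta|t|$, we obtain
\begin{equation}\label{eq:gamma}
\beta\,\Gamma\le\frac Cd\,G(\beta/K)-c\,\{G(4\beta/K)-G(\beta/K)\}.
\end{equation}

\medskip\noindent\textbf{Step 4.} Suppose $G(4^{j+1}d^2)\ge2G(4^jd^2)$ for some $0\le j<d$. Choose $\beta=4^jd^4$. Then \eqref{eq:gamma} gives $\Gamma\le0$. When $g\equiv1$, $G$ is convex with $G(0)=0$, so $j=0$ works. If there is no such $j$, then $G(4^dd^2)\le2^dd^3$, and the choice $\beta=4^dd^4$ gives $\Gamma\le2^{-d}$.

Start the modified chain at $(L,0)$ and run it for $n\le\min\{L,2^d\}$ iterations. Before each of them $z\ge1/2$, and at the end $z\ge L/2$. Stop the chain when $r$ first exceeds $1+1/d$, and let $V_i=e^{K(r_i-1)}$. From a state with $r<1$, the next value of $V$ is at most $e^{2Kh}\le2$. In all cases, then,
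\[
\E V_{i+1}\le(1+2^{-d})\,\E V_i+2,
\]
so $\E V_n\le C(n+1)$. Stopping requires $V>e^d$, and thus has probability at most $C(n+1)e^{-d}$.

By Step 1, the original chain agrees with the modified one up to time $n$, except with probability at most $C(n+1)e^{-cd}$. When they agree, $z\ge L/2$ at time $n$. On the other hand, $\pi_\beta(z\ge L/2)=\frac12e^{-\beta hL/2}\le e^{-d/2}$. Decreasing $c$ gives the theorem.
\end{proof}

\end{document}
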